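# Enumerating Irredundant Rule Sets with Polynomial Delay and Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Listing rule models from best to worst lets a user compare competing explanations of a dataset. Existing algorithms guarantee the order of the list, but may spend exponential time on padded copies of a single model. In this study, we list every *irredundant* rule set, that is, every rule set from which no rule can be removed without loss. For any monotone submodular objective under a length or cost budget, we give a deterministic polynomial-delay algorithm whose order is correct within a factor of $1-1/e$. This factor is optimal even for learning one model. We obtain $1-1/e-\varepsilon$ under matroid constraints and $1-\varepsilon$ without constraints. The latter result is an approximation scheme for hypergraph dualization, which has no output-polynomial exact algorithm under the Exponential Time Hypothesis. We also show that any $\alpha$-approximate learner for a length budget yields a $(1-\varepsilon)\alpha$-correct order in incremental polynomial time, and that the loss of $\varepsilon$ is unavoidable.

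## 1 Introduction

**Background and Motivation** A dataset often admits many models of nearly equal quality (Breiman 2001). Hara and Ishihata (2018) therefore proposed to list rule models in descending order of their objective values, so that users can choose among them. They showed that an $\alpha$-approximate learner, combined with the branching method of Lawler (1972), gives an order that is correct within a factor of $\alpha$. They did not bound the time needed to reach the next model.

Such a bound is meaningful only if the next model is really new. This leads to a dilemma.

- If useless rules are allowed, one model can occupy exponentially many places in the list (Example 4).
- If useless rules are forbidden, the usual tools fail. It is NP-complete to decide whether given rules extend to an irredundant rule set that covers all samples (Boros, Gurvich, and Hammer 1998). Listing the irredundant rule sets that cover all samples is the *hypergraph dualization* problem. It can be solved in quasi-polynomial time in the input and output size (Fredman and Khachiyan 1996), but not in polynomial time unless the Exponential Time Hypothesis (ETH) fails (Kobayashi, Kurita, and Wasa 2026).

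Enumeration thus faces two obstacles: the hardness of optimization and the hardness of dualization. We show that the approximation forced by the first obstacle is enough to remove the second.

**Contributions** Our results are as follows.

1. We list all irredundant rule sets under a length or cost budget with polynomial delay, in $(1-1/e)$-correct order (Section 4). Without a budget, the same algorithm achieves $1-\varepsilon$. The reason is structural: every irredundant rule set can be reached from one of polynomially many greedy solutions by small exchanges, through irredundant rule sets of comparable quality.
2. We extend the result to matroid constraints and arbitrary additive penalties, such as charges for false positives (Section 5).
3. We convert any $\alpha$-approximate learner for a length budget into a $(1-\varepsilon)\alpha$-correct enumeration algorithm. The exponent of its running time does not depend on the length of the models (Section 6).
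4. We give lower bounds that complement these results (Section 7).

To our knowledge, no polynomial-delay algorithm was known for ranking irredundant rule sets within any constant factor. Branch-and-bound methods list all good rule lists (Mata, Kanamori, and Arimura 2022) or rule sets (Ciaperoni, Xiao, and Gionis 2024) without a polynomial delay bound. Boros et al. (2003) list the minimal sets on which a polynomially bounded polymatroid function reaches a threshold, in quasi-polynomial time and without a budget. Approximate orders go back to Fagin, Lotem, and Naor (2003). Ajami and Cohen (2019) use them to rank set covers by weight, but their polynomial delay bound allows redundant covers.

Two earlier works are closest in technique. Kobayashi, Kurita, and Wasa (2020) list minimal solutions of approximately bounded weight by traversing a graph of solutions from an approximate seed. Their framework needs a tractable "input-restricted" subproblem, which general coverage lacks. Ohsaka and Matsuoka (2022) connect two sets of equal size through greedy prefixes while keeping half of the smaller submodular value, with no irredundancy requirement. We use both ideas, together with the guessing of a greedy prefix (Khuller, Moss, and Naor 1999; Sviridenko 2004).

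**Settings and Notations** Let $T$ be a set of $J$ candidate rules. We write $V+t$ for $V\cup\{t\}$, $V-t$ for $V\setminus\{t\}$, and $\varphi(t\mid V)=\varphi(V+t)-\varphi(V)$. For a function $w$ on rules, $w(V)=\sum_{t\in V}w(t)$. We write $a^+=\max\{a,0\}$, and $\mathbf 1_V$ for the indicator vector of $V$. Function evaluations, feasibility tests, arithmetic operations and biased coin flips have unit cost.

An algorithm has *polynomial delay* if the time before its first output, between outputs, and after its last output is polynomial in $J$. It runs in *incremental polynomial time* if its $k$-th output appears in time polynomial in $J$ and $k$.

## 2 Preliminaries

**Rule Set** A rule set $V\subseteq T$ predicts the positive class when at least one of its rules applies. In the formulation of Hara and Ishihata (2018), one maximizes the fraction $u(V)$ of positive samples covered by $V$, subject to $|V|\le I$. We consider the more general problem

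$$\max_{V\in\mathcal F}\ f(V),\qquad f(V)=u(V)-\pi(V).$$

**Assumption 1.** The utility $u$ is monotone and submodular, with $u(\emptyset)=0$. The penalties $\pi(t)$ are nonnegative. The family $\mathcal F$ of feasible sets contains $\emptyset$ and is closed under taking subsets.

A penalty can charge a rule for its length and for the negative samples it covers, as in Yang et al. (2021). The function $f$ is submodular but need not be monotone.

**Random Deletion** Let $\varphi$ be monotone and submodular. If a random set $D$ contains each rule with probability at most $\delta$, then

$$\mathbb E\,\varphi(V\setminus D)\ge(1-\delta)\varphi(V)+\delta\varphi(\emptyset).\tag{1}$$

This standard inequality follows by ordering $V$ and taking expectations in $\varphi(V\setminus D)\ge\varphi(\emptyset)+\sum_{t\in V\setminus D}\varphi(t\mid V_{<t})$, where $V_{<t}$ is the set of rules before $t$.

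## 3 Problem Formulation

A set $V$ is *irredundant* if $f(t\mid V-t)>0$ for all $t\in V$. A *model* is a feasible irredundant set. Let $\mathcal M_{\rm all}$ be the set of models, and let $r\ge1$ bound their sizes.

By submodularity, every proper subset of a model is a model of strictly smaller value. In particular, $f\ge0$ on models. It also follows that $\mathcal M_{\rm all}$ is the set of outputs, over all $S\subseteq T$, of a learner that returns an inclusion-minimal optimal solution inside $S$. It is thus the family that Hara and Ishihata associate with such an exact learner.

**Problem 2 (Irredundant Model Enumeration).** Output each member of $\mathcal M_{\rm all}$ exactly once, better models first.

**Definition 3 (Correctness).** Such a list is *$\alpha$-correct* if $f(V)\ge\alpha f(B)$ whenever $V$ precedes $B$.

Suppose we stop an $\alpha$-correct list just before its first model of value less than $\alpha\theta$. We then hold every model of value at least $\theta$, and no model of value less than $\alpha\theta$. Table 1 summarizes our guarantees.

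*Table 1: Guarantees for $\pi=0$. Preprocessing is polynomial for fixed $\varepsilon$. The last two algorithms are randomized.*

| Setting | Correctness | Evaluations for the $k$-th model |
|---|---|---|
| Length or cost budget (Section 4) | $1-1/e$ | $O(Jr^2)$ |
| No constraint (Section 4) | $1-\varepsilon$ | $J^{O(1/\varepsilon)}$ |
| Matroid (Section 5) | $1-1/e-\varepsilon$ | $O(Jr^2)$ |
| Length budget, $\alpha$-approximate learner (Section 6) | $(1-\varepsilon)\alpha$ | $(Jk)^{O(1/\varepsilon)}$, including learner calls |

We define $\mathrm{Prune}(V)$ by scanning $V$ once and deleting each rule whose marginal value to the other remaining rules is nonpositive. Deletions cannot decrease $f$ or the marginal values of the retained rules. Hence, for feasible $V$, the result is a model of value at least $f(V)$. Irredundant sets are left unchanged.

Pruning the output of the existing algorithm does not solve Problem 2 efficiently.

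**Example 4.** Take $n$ disjoint copies of six samples, with three rules covering $\{1,2,3\}$, $\{4,5,6\}$ and $\{2,3,4,5\}$. Let $I=J=3n$, so that the greedy learner is exact on every $S\subseteq T$. If $S$ contains the first two rules of every copy, this learner returns all of $S$, because it takes the third rule of a copy first. Algorithm 1 of Hara and Ishihata therefore lists these $2^n$ sets before any other. They all prune to the same model.

## 4 Polynomial-Delay Enumeration Algorithm

Our algorithm is a best-first search over models, started from a family of feasible *seeds*.

**Pros.** For $|V|\le I$, each new model costs $O(JI^2)$ evaluations. This is the cost of one branching step of Hara and Ishihata's algorithm with the greedy learner.

**Cons.** The number of seeds is a polynomial of high degree, and memory grows with the number of outputs.

Fix an integer $p\ge1$. The *neighbors* of a model $Z$ are the models

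$$\mathrm{Prune}\big((Z\setminus D)\cup P\big),\qquad |D|\le1,\quad |P|\le p,\quad (Z\setminus D)\cup P\in\mathcal F.$$

**Algorithm 1** Best-First Enumeration

```
1: For each seed X, insert Prune(X) into the heap.
2: while the heap is not empty do
3:     Extract a model Z with the largest f(Z), and output it.
4:     Insert the neighbors of Z into the heap.
5: end while
   (An insertion is ignored if the model was ever inserted before.)
```

For fixed $p$, an iteration uses $O(J^pr^2)$ evaluations. We record inserted models in a trie. The heap holds at most $2^J$ models, so each heap or trie operation takes $O(J)$ steps. Every iteration outputs a new model, and the delay is polynomial whenever the seeds are computed in polynomial time.

The seeds are built from heads. A *head* of length $h$ is a feasible set $H$ with an ordering $t_1,\dots,t_h$ whose gains $\gamma_j=u(t_j\mid H_{j-1})$ are nonincreasing, where $H_j=\{t_1,\dots,t_j\}$. We put

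$$L_H=\{t\notin H:\ u(t\mid H_{j-1})\le\gamma_j\text{ for all }j\le h\},\qquad\mu=\gamma_h,$$

$$g(X)=u(H\cup X)-u(H)\quad(X\subseteq L_H).$$

The function $g$ is monotone and submodular, and its marginal values are at most $\mu\le u(H)/h$.

For a model $B$ with $|B|>h$, *the head of $B$* is obtained by repeatedly choosing a remaining rule of $B$ with the largest gain in $u$. For this head we write

$$B'=B\setminus H,\qquad\tau=g(B').$$

Then $B'\subseteq L_H$ and $u(B)=u(H)+\tau$.

**Correctness** The first two lemmas need only Assumption 1. A *$\theta$-path* is a sequence of models of value at least $\theta$, each a neighbor of the previous one.

**Lemma 5.** Suppose that, at the start of an iteration, $Z$ has been inserted and $B$ has not been output. If a $\theta$-path leads from $Z$ to $B$, then the heap contains a model of value at least $\theta$.

*Proof.* Take the first model on the path that has not been output. It is either $Z$ or a neighbor of an output model, so it is in the heap. □

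Any two models are joined by a $0$-path: delete all rules of the first, and then add those of the second. Thus Algorithm 1 lists all of $\mathcal M_{\rm all}$ from any nonempty family of seeds.

To control the order we need paths of high value. The next lemma lets us ignore irredundancy when constructing them. An *$H$-walk* is a sequence of feasible sets between $H$ and $H\cup L_H$ in which each step adds or deletes one rule. Its sets may be redundant.

**Lemma 6.** Let $h\ge p+2$ and $\sigma=(\gamma_1+\dots+\gamma_{p+2})/(p+2)$. Suppose an $H$-walk leads from $X_0$ to a model $B$, and $f\ge\theta$ holds immediately before each deletion. Then from every model $Z_0\subseteq X_0$ there is a $\min\{f(Z_0),\theta-\sigma\}$-path to $B$.

*Proof.* Let $X$ be feasible. Call a model $Z\subseteq X$ *saturated in $X$* if $f(t\mid Z)\le0$ for all $t\in X\setminus Z$. If some $t$ violates this condition, then $\mathrm{Prune}(Z+t)\subseteq X$ is a neighbor of strictly larger value. Hence every model inside $X$ can be saturated along a path of increasing values. If $Z$ is saturated, submodularity gives

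$$f(Z')\ge f(X)\qquad\text{for all }Z\subseteq Z'\subseteq X.\tag{2}$$

Starting from $Z_0$, we follow the walk and maintain a model $Z$ saturated in the current set $X$. If the walk adds a rule, or deletes a rule outside $Z$, we simply saturate again.

Suppose it deletes $x\in Z$, and put $A=Z-x$. Since $x\in L_H$, (2) gives, for $0\le j\le p+1$,

$$f(A\cup H_j)=f(Z\cup H_j)-f(x\mid A\cup H_j)\ge f(X)-u(x\mid H_j)\ge\theta-\gamma_{j+1}.$$

Let $P=H_p$ and $P'=H_{p-1}+t_{p+1}$. By submodularity,

$$\begin{aligned}2f(A\cup P)+f(A\cup P')&\ge f(A\cup H_p)+f(A\cup H_{p-1})+f(A\cup H_{p+1})\\&\ge3\theta-(\gamma_p+\gamma_{p+1}+\gamma_{p+2})\ \ge\ 3(\theta-\sigma).\end{aligned}$$

One of $A\cup P$ and $A\cup P'$ therefore has value at least $\theta-\sigma$. It lies in $X-x$, so pruning it gives a neighbor of $Z$. We move to that neighbor and saturate it in $X-x$.

At the end, $Z$ is saturated in $B$. Since $B$ is irredundant, $Z=B$. □

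For the rest of this section, rules have costs $c(t)>0$, and

$$\mathcal F=\{V:c(V)\le I\},\qquad\pi=\rho c,$$

where $\rho\ge0$ and $I=\infty$ is allowed. Let $h=4(p+2)$. For each head $H$, order $L_H$ as $s_1,s_2,\dots$, where $G_i=\{s_1,\dots,s_i\}$ and $s_i$ maximizes $g(s\mid G_{i-1})/c(s)$ among the remaining rules. The seeds are all feasible sets of the form $H\cup G_i$, together with all feasible sets of size at most $h$. Computing and pruning them takes $O(J^{h+2})$ evaluations.

**Theorem 7.** If Algorithm 1 with these seeds outputs $V$ before $B$, then for every $\lambda\ge1$ with $\lambda c(B)\le I$,

$$f(V)\ge\Big(1-\max\Big\{e^{-\lambda},\frac1{p+2}\Big\}\Big)u(B)-\lambda\pi(B).$$

*Proof.* If $|B|\le h$, then $B$ is a seed and $f(V)\ge f(B)$. Otherwise, let $H$ be the head of $B$, and put

$$b=c(B'),\qquad R=\lambda b,\qquad\theta_0=(1-e^{-\lambda})\tau.$$

Let $m$ be the largest index with $c(G_m)\le R$. We construct a walk from $G_m$ to $B'$ through subsets of $L_H$ of cost at most $R$, such that $g\ge\theta_0-3\mu$ at the start and before every deletion. The walk undoes the greedy choices in reverse order and spends the freed budget on $B'$.

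*Step 1: The greedy sets.* Let $d_i=(\tau-g(G_i))^+$. Submodularity and the choice of $s_i$ give

$$d_{i-1}\le\sum_{y\in B'}g(y\mid G_{i-1})\le\frac{b}{c(s_i)}\,g(s_i\mid G_{i-1}).$$

Hence $d_i\le d_{i-1}(1-c(s_i)/b)^+$, and so

$$d_i\le\tau e^{-c(G_i)/b}.\tag{3}$$

If $G_m=L_H$, then $g(G_m)\ge\tau$. Otherwise, (3) gives $g(G_{m+1})\ge\theta_0$. In both cases $g(G_m)\ge\theta_0-\mu$.

*Step 2: Completing a greedy set with rules of $B'$.* Fix an order on $B'$. For $0\le i\le m$, $y\in B'$ and $Y\subseteq B'$, define

$$w_i(y)=g(y\mid G_i\cup B'_{<y})\in[0,\mu],\qquad\Phi_i(Y)=g(G_i)+w_i(Y).$$

Submodularity gives $w_{i-1}\ge w_i$, and

$$g(G_i\cup Y)\ge\Phi_i(Y),\qquad\Phi_i(B')=g(G_i\cup B')\ge\tau,\qquad\Phi_{i-1}(Y)\ge\Phi_i(Y)-\mu.\tag{4}$$

Let $R_i=R-c(G_i)$. Sort $B'$ by nonincreasing density $w_i(y)/c(y)$, and let $Y_i$ be the longest prefix of cost at most $R_i$. We claim that

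$$\Phi_i(Y_i)\ge\theta_0-\mu.\tag{5}$$

If $R_i\ge b$, then $Y_i=B'$ and the claim holds. Otherwise, put $a=1-R_i/b\in(0,1]$. The prefix $Y_i$ together with the next rule costs more than $(1-a)b$, so $w_i(Y_i)+\mu\ge(1-a)w_i(B')$. Since $c(G_i)/b=\lambda-1+a$, (3) and (4) give

$$\Phi_i(Y_i)+\mu\ge\tau-ad_i\ge\tau-ae^{1-a}e^{-\lambda}\tau\ge\theta_0.$$

The last step uses $ae^{1-a}\le1$.

*Step 3: The walk.* The walk passes through sets $G_i\cup Y$ with $c(Y)\le R_i$. Operations that leave this union unchanged are skipped. Start at $G_m$ and add the rules of $Y_m$. Then, for $i=m,\dots,1$, begin with $Y=Y_i$ and do the following.

1. Replace $G_i$ by $G_{i-1}$.
2. While some $y\in Y_{i-1}\setminus Y$ exists, add it to $Y$ if $c(Y+y)\le R_{i-1}$. Otherwise, delete a rule of $Y\setminus Y_{i-1}$ from $Y$. Such a rule exists because $c(Y_{i-1})\le R_{i-1}$.
3. Delete the remaining rules of $Y\setminus Y_{i-1}$.

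The walk ends at $G_0\cup Y_0=B'$, because $R_0\ge b$.

Before a deletion in item 1 or 3, (4) and (5) give $g\ge\theta_0-\mu$. Consider a deletion in item 2, and let $A$ and $D$ be the rules added and deleted so far in this item. Since $c(Y+y)>R_{i-1}\ge c(Y_i)$, we have $c(A+y)>c(D)$. The set $A+y$ lies in the prefix $Y_{i-1}$ and $D$ lies outside it, so every rule of $A+y$ is at least as dense as every rule of $D$. Hence $w_{i-1}(A+y)\ge w_{i-1}(D)$, and

$$g(G_{i-1}\cup Y)\ge\Phi_{i-1}(Y)\ge\Phi_{i-1}(Y_i)-\mu\ge\theta_0-3\mu.$$

*Step 4: Passing to models.* Adding $H$ to every set gives an $H$-walk, since all costs are at most $c(H)+R\le\lambda c(B)\le I$. All penalties on it are at most $\lambda\pi(B)$. Each of the last $3(p+2)$ gains of $H$ is at least $\mu$, so $\sigma+3\mu\le u(H)/(p+2)$. By Lemma 6, there is a path from $\mathrm{Prune}(H\cup G_m)$ to $B$ on which

$$f\ge u(H)+\theta_0-3\mu-\sigma-\lambda\pi(B)\ge\Big(1-\frac1{p+2}\Big)u(H)+(1-e^{-\lambda})\tau-\lambda\pi(B).$$

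Since $H\cup G_m$ is a seed and $u(B)=u(H)+\tau$, Lemma 5 completes the proof. □

**Applications** Taking $p=\lambda=1$ and using $1/3<1/e$ gives our main result.

**Corollary 8.** For a monotone submodular objective under a length or cost budget, Problem 2 has a deterministic $(1-1/e)$-correct algorithm with polynomial delay. After preprocessing, it uses $O(Jr^2)$ evaluations per model.

Taking $I=\infty$, $\rho=0$, $p=\lceil1/\varepsilon\rceil$ and $\lambda\to\infty$ gives the following.

**Corollary 9.** For a monotone submodular objective without constraints, Problem 2 has a deterministic $(1-\varepsilon)$-correct algorithm with delay $J^{O(1/\varepsilon)}$.

For example, let $u(V)$ be the fraction of the edges of a hypergraph that a vertex set $V$ meets. The models of value one are the minimal transversals. By the stopping rule after Definition 3, we can list *all* minimal transversals with polynomial delay, provided that the list may also contain irredundant sets missing at most an $\varepsilon$ fraction of the edges.

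## 5 Enumeration Algorithm for Matroid Constraints

Now let $\mathcal F$ consist of the independent sets of a matroid, and let the penalties be arbitrary. This includes a length budget combined with charges for false positives. We keep Algorithm 1 with $p=1$ and change only the seeds. The resulting guarantee matches, up to $\varepsilon$, the one known for finding a single solution (Sviridenko, Vondrák, and Ward 2017).

Let $S_x$ contain each rule $t$ independently with probability $x_t$, and let $\hat\varphi(x)=\mathbb E\,\varphi(S_x)$ be the multilinear extension of $\varphi$. We use two published results.

**Lemma 10 (Calinescu et al. 2011; Chekuri, Vondrák, and Zenklusen 2010).** Given a point $x$ of a matroid polytope, one can sample in polynomial time an independent set $\mathrm{Rnd}(x)$ with marginal probabilities $x$, such that $\mathbb E\,\varphi(\mathrm{Rnd}(x))\ge\hat\varphi(x)$ for every submodular $\varphi$. The distribution does not depend on $\varphi$.

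**Lemma 11 (Continuous greedy; Vondrák 2008; Calinescu et al. 2011).** Let $Q\subseteq[0,1]^L$ be a down-closed polytope that contains the unit vectors and admits polynomial-time linear optimization. Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $\delta=1/\ell$ for a fixed integer $\ell$. One can compute in polynomial time points $0=x_0\le x_1\le\dots\le x_\ell$ with $x_i\in i\delta Q$ such that, with probability at least $3/4$,

$$\hat g(x_i)\ge(1-e^{-i\delta}-\delta)\,g(X)\qquad\text{for all }i\text{ and all }\mathbf 1_X\in Q.$$

Here $x_i$ is the point of the continuous greedy trajectory at time $i\delta$.

Given $\varepsilon\in(0,1)$, put $\ell=\lceil8/\varepsilon\rceil$, $\delta=1/\ell$, $n=\ell^3$ and $h=(4\ell(n+1))^2$. For each head $H$, let

$$L=\{t\in L_H:\ H+t\in\mathcal F,\ \pi(t)\le\mu\}.$$

Let $P_H$ be the polytope of the matroid contracted by $H$ and restricted to $L$. For each $\beta\in\{\mu,2\mu,\dots,J\mu\}$, apply Lemma 11 to $Q=\{x\in P_H:\pi\cdot x\le\beta\}$ and take $H\cup\mathrm{Rnd}(x_\ell)$ as a seed. Repeat this trial $4J$ times independently. All feasible sets of size at most $h$ are seeds as well.

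**Correctness** We build a fractional path from a seed to the target and round it in small steps. As in Harvey and Olver (2014), we obtain concentration by applying the rounding inequality to an auxiliary function.

**Theorem 12.** For fixed $\varepsilon$, Algorithm 1 with these seeds has polynomial delay. With probability at least $1-2^{-J}$, whenever it outputs $V$ before $B$,

$$f(V)\ge(1-1/e-\varepsilon)\,u(B)-\pi(B).$$

*Proof.* The seeds are computed in polynomial time, which gives the delay bound. Models of size at most $h$ are seeds, so fix a larger model $B$ with head $H$. Irredundancy gives $\pi(t)<u(t\mid B-t)\le\mu$ for $t\in B'$, and hence $B'\subseteq L$. Choose $\beta$ with $\pi(B')\le\beta\le\pi(B')+\mu$, so that $\mathbf 1_{B'}\in Q$. Since $f(B)\ge f(H)$, we have $\pi(B')\le\tau$, and thus $\beta\le u(B)$. Consider one trial for $(H,\beta)$, and condition on points $x_i$ that satisfy Lemma 11.

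*Step 1: A fractional path.* Let $z_i=x_i+(1-i\delta)\mathbf 1_{B'}\in Q$. Start from $y_0=z_\ell=x_\ell$ and the set $W_0=\mathrm{Rnd}(x_\ell)$ of the trial. For the analysis only, run phases $i=\ell-1,\dots,0$, each consisting of $\ell^2$ steps

$$y_{j+1}=(1-\delta)y_j+\delta z_i,\qquad W_{j+1}=\mathrm{Rnd}\big((1-\delta)\mathbf 1_{W_j}+\delta z_i\big).$$

There are $n$ steps in total, and $\mathbb E\,\mathbf 1_{W_j}=y_j\in Q$.

Since $(1-\delta)^{\ell^2}\le\delta$, phase $i$ ends with $y_j\ge(1-\delta)z_i$. The vector $v_i=x_i+(1-(i+1)\delta)\mathbf 1_{B'}$ lies below both $z_i$ and $z_{i+1}$. Therefore $y_j\ge(1-\delta)v_i$ throughout phase $i$. Applying (1) to $g(S_{x_i}\cup\cdot\,)$ on $B'$, and using monotonicity, gives

$$\hat g(v_i)\ge\tau-(i+1)\delta\,\big(\tau-\hat g(x_i)\big)\ge\tau-(i+1)\delta\,(e^{-i\delta}+\delta)\tau\ge(1-1/e-2\delta)\tau.$$

*Step 2: Checkpoints.* Say that a random set $W$ *dominates* $y$ if $\mathbb E\,\varphi(W)\ge\hat\varphi(y)$ for every monotone submodular $\varphi$.

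For such a $\varphi$, the function $\psi(X)=\hat\varphi((1-\delta)\mathbf 1_X+\delta z_i)$ is monotone and submodular, because $\hat\varphi$ has nonnegative first derivatives and nonpositive second derivatives. Multilinearity gives $\hat\psi(y_j)=\hat\varphi(y_{j+1})$, and Lemma 10 gives $\mathbb E[\varphi(W_{j+1})\mid W_j]\ge\psi(W_j)$. By induction, $W_j$ dominates $y_j$.

Lemma 10 applied to $\varphi(\,\cdot\cap W_j)$ gives

$$\mathbb E[\varphi(W_j\cap W_{j+1})\mid W_j]\ge\hat\varphi\big((1-\delta)\mathbf 1_{W_j}\big).$$

The same argument then shows that $C_j=W_j\cap W_{j+1}$ dominates $(1-\delta)y_j$ for $j<n$. Using $\varphi(\,\cdot\cap B')$ shows that $C_n=W_n\cap B'$ dominates $(1-\delta)\mathbf 1_{B'}$. By (1), $\hat g(ay)\ge a\hat g(y)$ for $a\in[0,1]$. Hence each $C_j$ dominates a point $y$ with

$$\hat g(y)\ge\theta_0:=(1-1/e-4\delta)\tau>0.$$

*Step 3: Concentration.* Let $\varphi$ be $g$ or $\pi$, restricted to $L$. The Efron–Stein inequality and submodularity give

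$$\operatorname{Var}\varphi(S_y)\le\mathbb E\sum_{t\in S_y}\varphi(t\mid S_y-t)^2\le\mu\,\hat\varphi(y).$$

Let $C_j$ dominate $y$, where $M=\hat g(y)\ge\theta_0$. The function $\min\{g,\theta_0\}$ is monotone and submodular, so

$$\mathbb E(\theta_0-g(C_j))^+\le\mathbb E(\theta_0-g(S_y))^+\le\frac{\theta_0}{M}\,\mathbb E(M-g(S_y))^+\le\sqrt{\mu\theta_0}.$$

Likewise, $\min\{\pi,\beta\}$ is monotone and submodular, and $\mathbb E\,\pi(W_j)=\pi\cdot y_j\le\beta$. Hence

$$\mathbb E(\pi(W_j)-\beta)^+\le\mathbb E(\pi(S_{y_j})-\beta)^+\le\sqrt{\mu\beta}.$$

Each of these $2(n+1)$ expectations is at most $u(B)/\sqrt h$. By Markov's inequality, with probability at least $1/2$ the deviations sum to at most $\delta u(B)$.

*Step 4: The walk.* In that event, move one rule at a time along $W_0,C_0,W_1,C_1,\dots,W_n,C_n,B'$. Every set visited contains some $C_j$ and lies inside some $W_j$ or inside $B'$. Adding $H$ gives an $H$-walk on which

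$$f\ge u(H)+\theta_0-\pi(B)-\mu-\delta u(B).$$

We have $\sigma\le u(H)/3$ and $\mu\le\delta u(B)$. By Lemma 6, a path leads from the pruned seed to $B$ with values at least $(1-1/e-6\delta)u(B)-\pi(B)$.

Each trial thus produces a seed with such a path with probability at least $3/8$. All $4J$ trials fail with probability at most $(5/8)^{4J}\le4^{-J}$. A union bound over $B$ and Lemma 5 complete the proof. □

## 6 Black-Box Enumeration Algorithm

A user may have a learner that does better than $1-1/e$, such as an exact solver. In this section $\pi=0$ and $\mathcal F=\{V:|V|\le I\}$. We assume only that $\texttt{Alg}_\alpha(S)$ returns a feasible subset of $S$ whose value is at least $\alpha>0$ times the optimum inside $S$.

**Pros.** The order inherits the ratio of the learner, up to a factor of $1-\varepsilon$.

**Cons.** The delay grows polynomially with the number of models already output.

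Given $\varepsilon\in(0,1)$, put $h=\lceil3/\varepsilon\rceil$, $p=h-2$ and $\delta=1/h$. The seeds are the feasible sets of size at most $h$. If $I\le h$, they include all models, so assume $I>h$. We hide known models from the learner by random deletion, a device familiar from learning hidden hypergraphs (Angluin and Chen 2006).

**Algorithm 2** Black-Box Enumeration

```
Run Algorithm 1. Just before its k-th extraction, do the following.
1: q ← (2k)^(−h/(I−h))
2: for each head H, repeat 6J(2k)^h times:
3:     Let S contain H, and each rule of L_H independently with probability q.
4:     Insert Prune(Alg_α(S)) into the heap.
```

**Correctness** If a good known model has few rules outside the target, exchanges lead from it to the target. Otherwise, random deletion hides all good known models at once.

**Theorem 13.** Algorithm 2 outputs its $k$-th model after $(Jk)^{O(1/\varepsilon)}$ steps and learner calls. It is $(1-\varepsilon)\alpha$-correct with probability at least $1-2^{-J}$.

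*Proof.* There are at most $J^h$ heads, which gives the time bound.

Condition on the first $k-1$ iterations, and fix a model $B$ that has not been output. If $|B|\le h$, it is in the heap. Otherwise, let $H$ be its head. Call an already output model $G$ a *rival* if $G\subseteq H\cup L_H$ and $f(G)\ge\alpha f(B)$.

*Case 1: Some rival satisfies $|G\setminus B|\le\delta(I-h)$.* Then

$$|G\cup B|-I\le\delta(I-h)-(I-|B|)\le\delta|B'|.$$

Choose $D\subseteq B'$ uniformly among the sets of size $(|G\cup B|-I)^+$. By (1), deleting $D$ reduces each of $f(G)$ and $f(B)$ by an expected fraction of at most $\delta$. Hence some $D$ satisfies both

$$f(G\setminus D)\ge(1-2\delta)f(G),\qquad f(B\setminus D)\ge(1-2\delta)f(B).$$

Single deletions give a $(1-2\delta)\alpha f(B)$-path from $G$ to $G\setminus D$.

The set $X_0=(G\cup B)\setminus D$ is feasible and contains $H$. Deleting the rules of $G\setminus B$ and then adding those of $D$ is an $H$-walk from $X_0$ to $B$. All its sets contain $B\setminus D$. We apply Lemma 6 with $Z_0=G\setminus D$ and $\sigma=u(H)/h\le\delta f(B)$. Altogether, there is a $(1-3\delta)\alpha f(B)$-path from $G$ to $B$. By Lemma 5, the $k$-th output has value at least $(1-\varepsilon)\alpha f(B)$.

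*Case 2: Every rival satisfies $|G\setminus B|>\delta(I-h)$.* A sample $S$ for $H$ contains $B$ with probability at least $q^{I-h}=(2k)^{-h}$. Given this event, it contains a fixed rival $G$ with probability $q^{|G\setminus B|}\le1/(2k)$. There are fewer than $k$ rivals. So with probability at least $(2k)^{-h}/2$, the sample contains $B$ and no rival.

For such a sample, $\mathrm{Prune}(\texttt{Alg}_\alpha(S))$ lies in $S$ and has value at least $\alpha f(B)$. It is not a rival, so it has not been output and is now in the heap. All repetitions fail with probability at most $e^{-3J}$.

There are at most $4^J$ pairs $(k,B)$, and $4^Je^{-3J}\le2^{-J}$. □

**Applications** An exact learner gives a $(1-\varepsilon)$-correct order for every length budget. If each sample is covered by at most $d$ rules, the polynomial-time learner of Ageev and Sviridenko (2004) has $\alpha=1-(1-1/d)^d$, which exceeds $1-1/e$.

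## 7 Lower Bounds

**The Ratio $1-1/e$** The first model of an $\alpha$-correct list is an $\alpha$-approximate solution. Hence no larger constant is possible in Corollary 8 for coverage unless P = NP (Feige 1998). For utilities given by an evaluation oracle, this holds unconditionally (Nemhauser and Wolsey 1978).

**The Loss of $\varepsilon$** A $1$-correct algorithm for unconstrained coverage lists the minimal transversals first. Under ETH, it therefore cannot run in incremental polynomial time (Kobayashi, Kurita, and Wasa 2026). In the oracle model, the exponents in Corollary 9 and Theorem 13 must grow as $\varepsilon\to0$, even with an exact learner. The following construction is in the spirit of examples of Angluin (1988) and Boros et al. (2003).

**Theorem 14.** Let $d,m\ge2$, $J=dm$, $K=d\binom m2$, $0\le\varepsilon<2^{-d}$ and $d\le I\le\infty$. Suppose that an algorithm with an evaluation oracle and an exact learner is $(1-\varepsilon)$-correct with probability at least $2/3$ for every monotone submodular objective under $|V|\le I$. Then, in the worst case, it makes at least $\frac23m^d-1$ evaluations before its $(K+1)$-st output.

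*Proof.* Split $T$ into $d$ blocks of $m$ rules, and call two rules of the same block a *pair*. Let $a_0(V)=0$ if $V$ contains a pair, and $a_0(V)=2^{-|V|}$ otherwise. For each of the $m^d$ sets $B$ with one rule in every block, let $a_B$ agree with $a_0$ except that $a_B(B)=0$.

Each of these functions satisfies $0\le a(V+t)\le a(V)/2$ for $t\notin V$. Hence $a(V+s)+a(V+t)\le a(V)+a(V+s+t)$ for distinct $s,t\notin V$, and $u=1-a$ is monotone and submodular. Consider the learner that returns the first pair in $S$, or $S$ itself if it contains no pair. It is exact for all these objectives, so its answers do not distinguish them.

For $1-a_B$, the models of value one are the $K$ pairs and $B$. Every other model has value at most $1-2^{-d}<1-\varepsilon$. A correct list must therefore begin with these $K+1$ models.

Suppose the algorithm always makes at most $N$ evaluations before its $(K+1)$-st output. Fix its random choices and run it on $1-a_0$. For every $B$ that this run does not evaluate, the run on $1-a_B$ has the same first $K+1$ outputs. These are correct for at most one such $B$. So the algorithm succeeds for at most $N+1$ choices of $B$. Averaging over its random choices gives $N+1\ge\frac23m^d$. □

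For fixed $\varepsilon$, the first $J^2$ models can thus require $J^{\Omega(\log(1/\varepsilon))}$ evaluations. For $\varepsilon=0$ and $m=2$, the first $J/2+1$ models can require $\Omega(2^{J/2})$ evaluations.

## 8 Conclusion

We have shown that all irredundant rule sets can be listed with polynomial delay at the optimal ratio for learning one of them. For a length budget, the ratio of any stronger learner can also be approached in incremental polynomial time. Both results rest on Lemma 6, which turns a walk through good but redundant rule sets into a path through good irredundant ones.

Several questions remain. Our results are theoretical, and practical use would require far fewer seeds. We do not know whether polynomial memory suffices. The best exponent for a $(1-\varepsilon)$-correct order lies between $\Omega(\log(1/\varepsilon))$ and $O(1/\varepsilon)$. Finally, our proofs do not cover rule lists, whose objective is not submodular.
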